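# The Optimal Worst-Case Utility of One-Round Locally Private Truth Discovery with Lipschitz Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd sensing systems merge conflicting readings by truth discovery, which gives more weight to users close to the current aggregate. Li et al. proposed that each user perturb the readings once, and measured utility by how far the aggregate moves. We determine how small this error can be made on arbitrary bounded data. Suppose that $S$ users hold $N\ge3$ readings each, and that every reading must be $(\epsilon,\delta)$-locally private with $\delta\le1/2$. Fix $\epsilon$, the number of iterations, and a Lipschitz bound on the weight function, which is bounded away from zero. For large $S$, the optimal one-round error for the hardest such weight function has order

$$\frac1{\sqrt S}\left(1+\frac{\sqrt m}{N\sqrt{m^{2/N}-1}}\right),\qquad m=\max\{3,\min\{S,1/\delta\}\}.$$

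One mechanism attains this bound for all these weight functions. When $\delta\le1/S$, the error peaks at $\Theta(1/\ln S)$ near $N=\ln S$. Guaranteeing error $\alpha$ for every $N\ge 3$ therefore takes $\exp(\Theta(1/\alpha))$ users, whereas $O(1/\alpha^2)$ suffice with interaction.

## 1 Introduction

Readings collected from mobile devices differ widely in quality. Truth discovery handles this by alternating between a weighted average of the readings and a reassessment of each user's weight. Because readings can be sensitive, Li et al. [1] proposed that users add Gaussian noise of a secret random variance before submitting them. Their design has three attractive features: each user sends one message, the message is not tied to a particular weight function, and utility is defined by comparing the private and non-private outputs on an arbitrary data set.

**Utility Concerns.** The guarantee proved in [1, Theorem 4.3] is narrower than this definition. Its proof assumes Gaussian readings, and it covers only errors above a threshold that does not decrease with the number of users. One might hope that a better mechanism would keep all three features and reach error $O(1/\sqrt S)$, as is possible for the plain average. We show that this is impossible in general when $\delta$ is small. A user's weight depends on the distance to an aggregate that is unknown when the report is sent, and a private report cannot resolve that distance finely for most possible aggregates.

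**Proposed Mechanism.** We also give a mechanism that matches the lower bound. Each user sends a randomized hash bit of the grid cell containing the readings, and one randomized comparison per reading. From these bits the server obtains unbiased estimates of smoothed weights.

**Contributions.** Our results concern readings in $[-1,1]$, squared distances, positive Lipschitz weight functions, and privacy for each reading. We fix $\epsilon$ and the number of iterations, and take $S$ sufficiently large.

- We determine the optimal error for the hardest weight function up to constant factors, for all $N\ge3$ and $\delta\le1/2$ (Theorem 4.8). The lower bound allows arbitrary reports, shared randomness and arbitrary computation at the server.
- Our mechanism has error $O(1/\ln S)$ or better on every data set, even with $\delta=0$. Its reports do not depend on the weight function.
- We study individual weight functions for $\delta=0$ (Section 5). A corner in $(0,1/2)$, as in Huber weights with a small threshold, already forces error $\Omega(1/\ln S)$ for some $N$. Polynomially small error for all $N$ requires analyticity on $(0,1/2)$, and analyticity on $[0,4]$ is sufficient.

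Section 2 describes the setting and Section 3 the mechanism. Section 4 proves the matching bounds, and Section 5 treats specific weight functions. Related work and conclusions follow in Sections 6 and 7.

## 2 Problem Definition

There are $S$ users, $N$ objects and an untrusted server. User $s$ holds $x^s\in[-1,1]^N$, and the data set is $D=(x^1,\dots,x^S)$. We assume no statistical model for $D$.

In a *one-round protocol*, user $s$ applies a randomizer $\mathcal M_s$ to $x^s$ and sends the result. The server computes an output $\hat z$ from these reports. The randomizers may share a public seed, and they are independent given that seed. Perturbing the data and then running truth discovery unchanged, as in [1], is a special case.

*Problem Definition.* Given a truth discovery algorithm $\mathcal A$, find a private one-round protocol whose output is as close as possible to $\mathcal A(D)$ for every $D$.

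As in [1], we measure error by the mean absolute value. We write

$$\|v\|=\frac1N\sum_{n=1}^N|v_n|,\qquad d(x,z)=\frac1N\sum_{n=1}^N(x_n-z_n)^2 .$$

The bounds involve three quantities, where $1/0=\infty$:

$$m=\max\{3,\min\{S,1/\delta\}\},\qquad K=N\sqrt{m^{2/N}-1},\qquad R=\frac{1+\sqrt m/K}{\sqrt S}.$$

## 3 Methodology

We first specify the algorithms to be reproduced and then present the mechanism.

### 3.1 Truth Discovery

Let $\mathcal F_L$ be the set of nonincreasing $L$-Lipschitz functions $f$ on $[0,4]$ with $1\le f(4)\le2$. They take values in $[1,F]$, where $F=2+4L$. Rescaling weights has no effect, so every positive nonincreasing Lipschitz weight function is covered for some $L$.

**Weight Estimation.** Given an aggregate $z$, user $s$ receives weight $f(d(x^s,z))$.

**Aggregation.** For a distribution $P$ on $[-1,1]^N$, define

$$\Phi_P(z)=\frac{\int f(d(x,z))\,x\,dP}{\int f(d(x,z))\,dP}.$$

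We identify $D$ with its empirical distribution. The algorithm starts at the mean $z_0$, sets $z_t=\Phi_D(z_{t-1})$, and outputs $\mathcal A_f(D)=z_T$, where $T\ge1$.

**Lemma 3.1.** *For $z,z'\in[-1,1]^N$,*

$$\|\Phi_P(z)-\Phi_P(z')\|\le4L\|z-z'\|\int\|x-\Phi_P(z')\|\,dP .$$

*Hence $\Phi_P$ is $8L$-Lipschitz. It is $16qLF$-Lipschitz if $P$ has an atom of mass at least $1-q$.*

*Proof.* Let $w,w'$ be the weights at $z,z'$. Then $|w-w'|\le4L\|z-z'\|$ and

$$\Phi_P(z)-\Phi_P(z')=\frac{\int(w-w')(x-\Phi_P(z'))\,dP}{\int w\,dP}.$$

The denominator is at least $1$. If the atom is at $\theta$, then $\int\|x-\theta\|\,dP\le2q$ and $\|\Phi_P(z')-\theta\|\le2qF$. ∎

For $L\le1/16$ the iteration is a contraction. Our lower bound holds in this case too, so it does not come from instability of the algorithm.

### 3.2 Proposed Mechanism

Let $\gamma=\coth(\epsilon/4)$. For $b\in\{\pm1\}$, randomized response $\mathrm{RR}(b)$ returns $\gamma b$ with probability $e^{\epsilon/2}/(1+e^{\epsilon/2})$, and $-\gamma b$ otherwise. It has mean $b$ and is $(\epsilon/2,0)$-private.

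Put $\Lambda=1+64\gamma^2$. We choose a top level $J$ and bandwidths $k_0,\dots,k_J$ as follows.

- *Few objects*, $m^{1/N}\ge(4\Lambda)^3$: take $J=\lfloor\log_2(m^{1/N}/(4\Lambda)^3)\rfloor$ and $k_j=N2^j$.
- *Many objects*, $m^{1/N}<(4\Lambda)^3$: take $J=0$ and $k_0=\sqrt{N\ln m}/(8\gamma)$.

At level $j$, split $[-1,1]^N$ into equal cubes with labels $Q\in\{0,1\}^{jN}$ and lower corners $a_Q$.

**Algorithm 1: Report of a user holding $x$**

1. Draw $j\in\{0,\dots,J\}$ with probability $\pi_j$ proportional to $2^{j/2}$.
2. Write $x=a_Q+2^{1-j}y$ with $y\in[0,1]^N$.
3. Draw $\xi$ uniformly from $\{0,1\}^{jN}$ and set $b_0=\mathrm{RR}((-1)^{\xi\cdot Q})$.
4. For each $n$, draw $u_n$ uniformly from $[0,1]$ and set $b_n=\mathrm{RR}(\operatorname{sgn}(y_n-u_n))$.
5. Send $(j,\xi,u,b)$. If $m<S$, also disclose $x$ with probability $1/m$.

No disclosure occurs when $\delta\le1/S$.

To decode a report, define an operator on smooth functions of $y$ by

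$$\mathcal L_n\phi=\tfrac12\left(\phi|_{y_n=0}+\phi|_{y_n=1}+b_n\,\partial_n\phi|_{y_n=u_n}\right).$$

For a smooth function $G$ on $[-1,1]^N$, put $G_{Q'}(y)=G(a_{Q'}+2^{1-j}y)$ and

$$\mathrm{Dec}[G]=b_0\sum_{Q'}(-1)^{\xi\cdot Q'}\,\mathcal L_1\cdots\mathcal L_N\,G_{Q'}.$$

The server smooths $f$ before decoding. Extend $f$ to an even $8$-periodic function. Fix an even real Schwartz kernel of integral $1$ whose Fourier transform is supported in $[-1,1]$. Convolving $f$ with this kernel at scale $1/k$ gives a trigonometric polynomial $f_k$ with frequencies at most $k$. For a constant $C$ depending only on $L$,

$$\|f-f_k\|_\infty\le C/k,\qquad\|f_k\|_\infty+\|f_k'\|_\infty\le C.\tag{1}$$

Set $h_0=f_{k_0}$ and $h_j=f_{k_j}-f_{k_{j-1}}$. For $\chi\in\{1,x_1,\dots,x_N\}$, one report yields the following estimate of $f(d(x,z))\chi(x)$:

$$Z=\pi_j^{-1}\,\mathrm{Dec}[h_j(d(\cdot,z))\chi]+m\,\mathbf 1\{x\text{ disclosed}\}\,(f-f_{k_J})(d(x,z))\,\chi(x).\tag{2}$$

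**Algorithm 2: Aggregation at the server**

1. Independently assign each user to batch $t\in\{0,\dots,T\}$ with probability $q_t=2^{t-T-1}$. Otherwise leave the user unused.
2. For $t=0,\dots,T$:
   - For each $\chi$, sum the estimates (2) over batch $t$ at $z=\hat z_{t-1}$, and divide by $Sq_t$. Call the result $\hat W_\chi$. For $t=0$, use $f\equiv1$ and $z=0$.
   - Set $\hat z_{t,n}=\hat W_{x_n}/\max\{1,\hat W_1\}$, clipped to $[-1,1]$.
3. Return $\hat z_T$.

## 4 Theoretical Analysis

We first bound the error of this protocol. We then show what privacy prevents any report from revealing, and use this to prove optimality. Unless stated otherwise, the positive constants $c,C$ depend only on $\epsilon,L,T$.

### 4.1 Utility Analysis

We use the utility notion of [1], allowing any computation at the server.

**Definition 4.1 ($(\alpha,\beta)$-Utility).** A protocol has $(\alpha,\beta)$-utility for $f$ if $\Pr\{\|\hat z-\mathcal A_f(D)\|\ge\alpha\}\le\beta$ for every $D$.

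**Theorem 4.2.** *Let $S,N\ge3$. For every $f\in\mathcal F_L$ and every $D$, Algorithms 1 and 2 satisfy*

$$\mathbb E\|\hat z_T-\mathcal A_f(D)\|\le CR.$$

*They therefore have $(CR/\beta,\beta)$-utility. If $L\le1/16$, then $C$ does not depend on $T$.*

The proof uses two lemmas, which are proved in Appendices A and B.

**Lemma 4.3.** *Let $h$ be smooth on $[0,4]$, and let $G=h(d(\cdot,z))\chi$. Given level $j$, the mean of $\mathrm{Dec}[G]$ is $G(x)$, and*

$$\mathbb E\,\mathrm{Dec}[G]^2\le10\gamma^4\,2^{jN}\sum_{r=0}^N\binom Nr\left(\frac{8\gamma}{2^jN}\right)^{2r}\|h^{(r)}\|_\infty^2 .$$

**Lemma 4.4.** *Let $\tau\ge1/\sqrt S$. Run Algorithm 2 with any single-report estimates that have bias at most $\tau$ and second moment at most $S\tau^2$, for all $x,z,\chi$. Then its expected error is at most $C\tau$. If $L\le1/16$, then $C$ does not depend on $T$.*

*Proof of Theorem 4.2.* In both regimes $k_J\ge cK$. With few objects this follows from $K\le Nm^{1/N}$. With many objects, $(\ln m)/N$ is bounded, so $K\le C\sqrt{N\ln m}$.

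If $m<S$, the estimate (2) is unbiased, and its second term has second moment at most $Cm/K^2$. If $m=S$, that term is absent and the bias is at most $C/K\le CR$.

For the first term we use Bernstein's inequality: a trigonometric polynomial $h$ with frequencies at most $k$ satisfies $\|h'\|_\infty\le k\|h\|_\infty$.

With many objects, (1) gives $\|h_0^{(r)}\|_\infty\le Ck_0^{r-1}$ for $r\ge1$. Lemma 4.3 bounds the second moment by

$$C+Ck_0^{-2}\exp(64\gamma^2k_0^2/N)\le C(1+m/K^2).$$

With few objects, (1) gives $\|h_j^{(r)}\|_\infty\le C2^{-j}(N2^j)^r$ for $r\ge0$. Also $\pi_j\ge c2^{(j-J)/2}$. The second moment is therefore at most

$$C\Lambda^N\sum_{j\le J}2^{j(N-2)+(J-j)/2}\le C\Lambda^N2^{J(N-2)}\le C4^{-N}m^{1-2/N}\le Cm/K^2 .$$

Here we used $N-2\ge1$, $3(N-2)\ge N$ and $4^N\ge N^2$.

Thus $\mathbb EZ^2\le CSR^2$ in both regimes, and Lemma 4.4 applies with $\tau=CR$. The utility statement follows from Markov's inequality. ∎

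### 4.2 Privacy Analysis

The privacy definition in [1] compares two values of one reading. We impose it on the user's complete report.

**Definition 4.5 ($(\epsilon,\delta)$-Privacy for Each Reading).** A randomizer $\mathcal M$ is $(\epsilon,\delta)$-private if

$$\Pr\{\mathcal M(x)\in E\}\le e^\epsilon\Pr\{\mathcal M(x')\in E\}+\delta$$

for all events $E$ and all $x,x'$ differing in one coordinate. A protocol is private if all its randomizers are private for every value of the seed.

Protecting the whole vector is a stronger requirement, so our lower bounds also apply to it.

**Theorem 4.6.** *Algorithm 1 is $(\epsilon,\delta)$-private.*

*Proof.* The variables $j,\xi,u$ do not depend on $x$. Given them, changing $x_n$ affects only $b_0$ and $b_n$, each of which is $(\epsilon/2,0)$-private. Disclosure occurs only if $m<S$, and then it has probability $1/m\le\delta$. ∎

We next consider an arbitrary private randomizer. Fix $N_0\le N$ and $\ell\in(0,1/4]$. A *test pair* $(U,\theta)$ consists of:

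- a distribution $U$ on $[-1,1]^N$ whose first $N_0$ coordinates are i.i.d. uniform on an interval of length $\ell$, independently of the remaining coordinates;
- a random center $\theta$ whose first $N_0$ coordinates are independent, each a sum of two independent uniform variables on $[-\ell/2,\ell/2]$, and whose remaining coordinates are zero.

The next lemma shows that a report reveals little about rapidly varying functions of the distance to $\theta$.

**Lemma 4.7.** *Let $\mathcal M$ be $(\epsilon,\delta)$-private. Let $X\sim U$ and $Y=\mathcal M(X)$ be independent of $\theta$. For every measurable $\psi$ with values in $[-1,1]$ and every real $\omega$,*

$$\mathbb E_\theta\mathbb E_Y\left|\mathbb E_X\!\left[\psi(X)e^{\mathrm i\omega d(X,\theta)}\mid Y\right]\right|^2\le\Gamma(\omega):=\left(1+\frac{\kappa\omega^2}{N^2}\right)^{-N_0/2}+C_0\delta .$$

*Here $\kappa\in(0,1]$ depends only on $\epsilon,\ell$, and $C_0$ is absolute.*

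*Proof.* We may assume $\omega\ne0$. Draw $X'$ from the conditional law of $X$ given $Y$, using a version that is always supported in the support of $U$. The channel from $X$ to $X'$ is a post-processing of $\mathcal M$, so it is private. The left side equals

$$\mathbb E\left[\psi(X)\psi(X')e^{\mathrm i\omega(d(X,\theta)-d(X',\theta))}\right].$$

The exponent is affine in $\theta$. With $\operatorname{sinc}t=(\sin t)/t$, put

$$v=\frac{|\omega|\ell^2}{N},\qquad H_n=\operatorname{sinc}^2\frac{v(X_n-X_n')}{\ell},\qquad a_n=\mathbb E[H_1\cdots H_n],\qquad a_0=1.$$

Averaging over $\theta$ shows that the left side is at most $a_{N_0}$.

Let $\mu=\min\{1,v^2\}$. We always have $0\le1-H_n\le\mu$. If $X_n'$ is held fixed and $X_n$ is uniform, then

$$\mathbb EH_n\le\pi/v,\qquad\mathbb E(1-H_n)\ge c_0\mu,\tag{3}$$

for an absolute $c_0\in(0,1)$. The first bound uses $\int\operatorname{sinc}^2=\pi$. For the second, $|X_n-X_n'|\ge\ell/4$ with probability at least $1/2$, and $(1-\operatorname{sinc}^2t)/\min\{1,t^2\}$ is bounded away from zero.

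Now run the channel with its $n$-th input replaced by an independent copy. Its output and $(X_1,\dots,X_{n-1})$ keep their joint law, and together they become independent of $X_n$. The privacy inequality extends to $[0,1]$-valued tests and compares the two runs in both directions. Apply it to

$$H_1\cdots H_n\qquad\text{and}\qquad H_1\cdots H_{n-1}(1-H_n)/\mu.$$

By (3), these two tests give

$$a_n\le\frac{\pi e^\epsilon}{v}a_{n-1}+\delta,\qquad c_0a_{n-1}\le\frac{e^\epsilon}{\mu}(a_{n-1}-a_n)+\delta .$$

Let $v_0=2\pi e^\epsilon$. For $v\ge v_0$, the first recursion gives $a_{N_0}\le(v_0/(2v))^{N_0}+2\delta$. For $v<v_0$, the second gives $a_{N_0}\le(1-c_0e^{-\epsilon}\mu)^{N_0}+\delta/c_0$, and here $\mu\ge v^2/v_0^2$. In either case the base of the power is at most $(1+c_0e^{-\epsilon}v^2/v_0^2)^{-1/2}$. Take $\kappa=c_0e^{-\epsilon}\ell^4/v_0^2$. ∎

The additive term is $O(\delta)$ even though privacy was invoked $N_0$ times. This is what makes the dependence on $\delta$ tight.

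### 4.3 Utility-Privacy Trade-off

Let $\alpha_f=\alpha_f(S,N,\delta)$ be the infimum of all $\alpha$ for which some $(\epsilon,\delta)$-private one-round protocol has $(\alpha,1/4)$-utility for $f$. The protocol may be designed for this particular $f$.

**Theorem 4.8 (Optimal Trade-off).** *Fix $\epsilon,L>0$ and $T\ge1$. There are positive constants $c,C,S_0$ such that, for all $S\ge S_0$, $N\ge3$ and $0\le\delta\le1/2$,*

$$cR\le\sup_{f\in\mathcal F_L}\alpha_f(S,N,\delta)\le CR .$$

*The constants $c,S_0$ do not depend on $T$. If $L\le1/16$, neither does $C$, and both bounds also hold for the limit of the iteration.*

We need two more lemmas. The first is proved in Appendix C.

**Lemma 4.9.** *If $\delta\le1/2$ and $S\ge S_0$, then $\alpha_f\ge c/\sqrt S$ for every $f\in\mathcal F_L$. The constants depend only on $\epsilon,L$.*

The second converts Lemma 4.7 into hard data sets.

**Lemma 4.10.** *Let $f\in\mathcal F_L$ and $\delta\le1/2$. Let $(U,\theta)$ be a test pair such that $2\theta-x\in[-1,1]^N$ for all possible $\theta$ and all $x$ in the support of $U$. Let $\psi$ be as in Lemma 4.7, and let $\nu(t)=\int e^{\mathrm i\omega t}\lambda(d\omega)$ be real, where $\lambda$ is a finite complex measure. Put*

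$$g_\theta(x)=\psi(x)\nu(d(x,\theta)),\qquad V(\theta)=\int f(d(x,\theta))\,(x-\theta)\,g_\theta(x)\,dU .$$

*Suppose that $\int|g_\theta|\,dU\le1$ for all $\theta$, and that*

$$\eta:=\int\sqrt\Gamma\,d|\lambda|\le\frac B{\sqrt S},\qquad\Pr\{\|V(\theta)\|\ge\Delta\}\ge\frac14 .$$

*Then $\alpha_f\ge c\Delta$ for $S\ge S_0$, where $c,S_0$ depend only on $\epsilon,L,B$.*

*Proof.* Set $p=\min\{1/10,\ 1/(640LF^2),\ 1/(20000B^2)\}$. For each $\theta$, define distributions $P_\pm$ as the sum of three parts:

1. the measure $p(1+|g_\theta|\pm g_\theta)U$;
2. the image of $p(1+|g_\theta|)U$ under the reflection $x\mapsto2\theta-x$;
3. an atom at $\theta$ carrying the remaining mass, which is at least $1-5p$.

Fix a private protocol with $(\alpha,1/4)$-utility. Draw $D$ i.i.d. from $P_+$ or from $P_-$.

*The reports are nearly indistinguishable.* We use the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over sums of measures and over products of distributions, and its square root bounds total variation.

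Fix the seed and a user. With $X\sim U$ and $Y$ this user's report on $X$, put $e_\theta=\mathbb E_Y(\mathbb E[g_\theta(X)\mid Y])^2$. We compare the report laws under $P_+$ and $P_-$ part by part.

- The first parts give densities at least $p$ with respect to the law of $Y$, and these differ by $2p\,\mathbb E[g_\theta(X)\mid Y]$. They contribute at most $pe_\theta$.
- The second parts coincide.
- The atoms have mass at least $1/2$, so they contribute at most $2p^2(\int g_\theta\,dU)^2\le pe_\theta$.

Lemma 4.7 and Minkowski's inequality give $\mathbb E_\theta e_\theta\le\eta^2$. The total variation between the two transcripts, including the seed, therefore has mean over $\theta$ at most $\sqrt{2pS}\,\eta\le1/100$.

The same argument with a constant randomizer and the multipliers $\psi$ and $x_n\psi$ gives $\mathbb E_\theta\|\int(x-\theta)g_\theta\,dU\|\le2\eta$. By Markov's inequality, and since $1/4>2/10$, we can fix a $\theta$ for which the total variation is at most $1/10$ and

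$$\Big\|\int(x-\theta)g_\theta\,dU\Big\|\le20\eta,\qquad\|V(\theta)\|\ge\Delta .$$

*The non-private outputs differ.* Write $V=V(\theta)$, and let $z_t^\pm$ be the iterates on $P_\pm$. By the reflection symmetry,

$$\|z_0^\pm-\theta\|\le20p\eta,\qquad\Phi_{P_\pm}(\theta)-\theta=\pm pV/W_\pm,$$

where $W_\pm\in[1,F]$ are the mean weights. By Lemma 3.1, both maps are $1/(4F)$-Lipschitz. Induction gives $\|z_t^\pm-\theta\|\le2p\|V\|+20p\eta$ for all $t$. Comparing $z_T^\pm$ with $\Phi_{P_\pm}(\theta)$, we obtain

$$\|z_T^+-z_T^-\|\ge\frac{2p\|V\|}F-\frac{2p\|V\|+20p\eta}{2F}\ge\frac pF(\Delta-10\eta).\tag{4}$$

*Sampling changes little.* Let $S\ge4/p$. By Chebyshev's inequality, with probability at least $0.95$ at most $10pS$ points of $D$ differ from $\theta$. On this event $\Phi_D$ is $1/2$-Lipschitz, so

$$\|\mathcal A_f(D)-z_T^\pm\|\le2^{-T}\|z_0-z_0^\pm\|+\sum_{t=1}^T2^{t-T}\|\Phi_D(z_{t-1}^\pm)-\Phi_{P_\pm}(z_{t-1}^\pm)\| .$$

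The points $z_t^\pm$ are deterministic, so each norm on the right has mean at most $2F/\sqrt S$. The right side is thus at most $80F/\sqrt S$ with probability at least $0.95$.

Consequently, under $P_\pm$ the protocol's output lies within $\alpha+80F/\sqrt S$ of $z_T^\pm$ with probability at least $0.65$. If these two balls were disjoint, the total variation would be at least $0.3$. They must therefore meet, and (4) gives $\alpha_f\ge c\Delta-C/\sqrt S$. By Lemma 4.9, the last term is at most a constant multiple of $\alpha_f$ and can be moved to the left. ∎

*Proof of Theorem 4.8.* The upper bound follows from Theorems 4.2 and 4.6.

For the lower bound, take $N_0=N$, $\ell=1/8$ and $U$ uniform on $[3/8,1/2]^N$. The reflection condition holds, and $x_n-\theta_n\ge1/4$ always. Set

$$\omega=K/\sqrt\kappa\ge1,\qquad a=\sqrt{m/S}\le1,\qquad b=\min\{L,1\}/2 .$$

For $\varphi\in\{0,\pi/2,\pi,3\pi/2\}$, take $\psi\equiv1$ and

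$$\nu_\varphi(t)=a\cos(\omega t+\varphi),\qquad f_\varphi(t)=\frac32+\frac L2(4-t)+\frac b\omega\cos(\omega t+\varphi).$$

Each $f_\varphi$ belongs to $\mathcal F_L$. Since $\delta\le3/m$, we have $\Gamma(\pm\omega)=1/m+C_0\delta\le C/m$. Hence $\eta\le C/\sqrt S$.

The average of $f_\varphi\nu_\varphi$ over the four phases is the constant $ab/(2\omega)$. Every coordinate of the average of the corresponding vectors $V_\varphi(\theta)$ is therefore at least $\Delta=ab/(8\omega)$. So each $\theta$ has a phase with $\|V_\varphi(\theta)\|\ge\Delta$, and some fixed phase has this property with probability at least $1/4$. For that phase, Lemma 4.10 gives

$$\alpha_{f_\varphi}\ge\frac{c\sqrt m}{K\sqrt S}.$$

Together with Lemma 4.9, this proves the lower bound.

Finally, if $L\le1/16$, then $z_T$ is within $2^{1-T}$ of its limit for every $D$. Letting $T\to\infty$ proves the last claim. ∎

We draw three consequences.

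**(1) Effect of $N$.** For $\delta\le1/S$, the optimal error first rises and then falls.

| Number of objects | Order of the optimal error |
|---|---|
| $3\le N\le\ln S$ | $S^{-1/N}/N$ |
| $\ln S\le N\le S/\ln S$ | $1/\sqrt{N\ln S}$ |
| $N\ge S/\ln S$ | $1/\sqrt S$ |

The maximum is $\Theta(1/\ln S)$, which gives the requirement of $\exp(\Theta(1/\alpha))$ users.

**(2) Effect of $\delta$.** For $1/S\le\delta\le1/3$ and $N\ge\ln(1/\delta)$, the error has order

$$S^{-1/2}+\big(\delta SN\ln(1/\delta)\big)^{-1/2}.$$

For constant $\delta$ it has order $S^{-1/2}$, but then a constant fraction of users may disclose everything.

**(3) Effect of interaction.** Suppose that the server announces $\hat z_{t-1}$ before batch $t$ reports. By random rounding to $\pm1$ followed by RR, a user can send $b_0$ with mean $f(d(x,\hat z_{t-1}))/F$ and each $b_n$ with mean $x_n$. This is $(\epsilon,0)$-private, and the estimates $Fb_0$ and $Fb_0b_n$ are bounded and unbiased. The proof of Lemma 4.4 then gives error $O(1/\sqrt S)$ in $T+1$ rounds.

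## 5 Specific Weight Functions

The hard function in Theorem 4.8 varies with $S,N,\delta$. We now fix $f$ and relate its error to polynomial approximation. Let $E_k(f;I)$ be the least uniform error on $I$ of a polynomial approximation of degree at most $k$.

**Theorem 5.1.** *Let $I=[t_1,t_2]\subset(0,1/2)$. There are positive constants $A,c,S_0$, depending only on $\epsilon,L,I$, such that for all $f\in\mathcal F_L$, $S\ge S_0$, $N\ge\ln S$ and $\delta\le S^{-2}$,*

$$\alpha_f\ge c\,E_k(f;I),\qquad k=\lceil A\sqrt{N\ln S}\rceil .$$

*Proof.* By the Hahn–Banach theorem, there is a signed measure $\nu_0$ on $I$ of total variation at most $1$ that annihilates polynomials of degree at most $k$ and satisfies $\int f\,d\nu_0=E_k(f;I)$. Let $\nu$ be its convolution with the triangular density on $[-S^{-1/2},S^{-1/2}]$. For large $S$, the function $\nu$ is supported in $[t_1/2,1/2]$, and

$$\int|\nu|\le1,\qquad\int f\nu\ge E_k(f;I)-L/\sqrt S .$$

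Take $N_0=\lfloor N/2\rfloor$ and $\ell=\sqrt{t_1/8}$. Under $U$, let the first $N_0$ coordinates be uniform on $[0,\ell]$. Let all the others equal $\rho=\sqrt{uN/(N-N_0)}$, where $u$ is independently uniform on $[0,1/2]$. The reflection condition holds. Moreover, $d(x,\theta)=u+d_0$, where $d_0\in[0,t_1/4]$ does not depend on $u$.

Put $\rho_0=\sqrt{t_1}/2$ and $\psi=\frac12\min\{1,\rho_0/\rho\}$. Whenever $\nu(d(x,\theta))\ne0$, we have $\rho\ge\rho_0$. Integrating over $u$ shows that $\int|g_\theta|\,dU\le1$, and that each of the last $N-N_0$ coordinates of $V(\theta)$ equals $\rho_0\int f\nu$.

It remains to bound $\eta$. Fourier inversion gives

$$\lambda(d\omega)=\hat\nu_0(\omega)\cdot\frac1{2\pi}\operatorname{sinc}^2\!\Big(\frac{\omega}{2\sqrt S}\Big)d\omega .$$

The second factor has total mass $\sqrt S$, so it suffices to show that $|\hat\nu_0|\sqrt\Gamma\le C/S$.

For $|\omega|\le k$, Taylor expansion at the midpoint of $I$ gives

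$$|\hat\nu_0(\omega)|\le\frac{(k/4)^{k+1}}{(k+1)!}\le(e/4)^k.$$

This is at most $1/S$ if $A\ge3$, and $\Gamma$ is bounded.

For $|\omega|>k$, we have $|\hat\nu_0|\le1$. Using $N_0\ge N/3$, $(\ln S)/N\le1$ and concavity of the logarithm,

$$\Gamma(\omega)\le\Big(1+\kappa A^2\frac{\ln S}N\Big)^{-N/6}+\frac{C_0}{S^2}\le S^{-\frac16\ln(1+\kappa A^2)}+\frac{C_0}{S^2}.$$

This is at most $C/S^2$ for large $A$. Lemma 4.10 now gives $\alpha_f\ge c(E_k(f;I)-L/\sqrt S)$, and Lemma 4.9 absorbs the last term. ∎

We combine this with three classical facts [19]:

- $E_k(|t|;[-1,1])\ge c/k$.
- $E_k(f;I)=o(1/k)$ if $f$ is continuously differentiable on $I$.
- $E_k(f;I)$ decays exponentially if and only if the restriction of $f$ to $I$ extends analytically to a neighborhood of $I$.

**Theorem 5.2.** *Let $\delta=0$ and $f\in\mathcal F_L$. The following hold as $S\to\infty$, with constants that may also depend on $f$.*

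*(a) Suppose that near some $t_0\in(0,1/2)$, $f$ is a nonzero multiple of $|t-t_0|$ plus a continuously differentiable function. Then $\alpha_f=\Theta(S^{-1/2}+(N\ln S)^{-1/2})$ for $N\ge\ln S$, and $\sup_{N\ge3}\alpha_f=\Theta(1/\ln S)$.*

*(b) If $\sup_N\alpha_f=O(S^{-a})$ for some $a>0$, then $f$ is analytic on $(0,1/2)$. If $f$ extends analytically to a neighborhood of $[0,4]$, then such an $a$ exists.*

*(c) If $f(t)=\int e^{-\omega t}\mu(d\omega)$ for a finite positive measure $\mu$ on $[0,\infty)$, then $\alpha_f=\Theta(S^{-1/2})$ uniformly in $N$.*

*Proof.* (a) On a small interval centered at $t_0$, the first two facts give $E_k\ge c/k$ for large $k$. Theorem 5.1 and Lemma 4.9 give the lower bounds, and Theorem 4.8 gives the upper bounds.

(b) Taking $N=\lceil\ln S\rceil$ in Theorem 5.1 shows that $E_k(f;I)$ decays exponentially on every closed interval $I\subset(0,1/2)$. This proves the first claim.

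For the second, use Algorithm 1 with $J=0$. Decode with a degree-$k$ polynomial $h$ satisfying $\|f-h\|_\infty\le Ce^{-ck}$. Since $h$ is bounded on $[0,4]$, the absolute values of its coefficients sum to at most $C^k$. Hence $\|h^{(r)}\|_\infty\le C^kk^r$. Lemma 4.3 bounds the second moment by

$$C^k\big(1+(8\gamma k/N)^2\big)^N\le C^ke^{16\gamma k}.$$

Apply Lemma 4.4 with $k$ a small multiple of $\ln S$.

(c) We use random Fourier features [17]. A user draws $\omega\sim\mu/f(0)$, a vector $\xi\sim\mathcal N(0,(2\omega/N)I_N)$ and a uniform phase $\varphi$. By random rounding and RR, the user forms $b_0$ with mean $\cos(\xi\cdot x+\varphi)$ and each $b_n$ with mean $x_n$. The report $(\xi,\varphi,b)$ is $(\epsilon,0)$-private.

The bounded variable $2f(0)b_0\cos(\xi\cdot z+\varphi)$ has mean $f(d(x,z))$, and its product with $b_n$ has mean $f(d(x,z))x_n$. The $b_n$ alone serve for the initial average. Apply Lemmas 4.4 and 4.9. ∎

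After rescaling, part (a) covers Huber weights $\min\{1,\sqrt{t_0/t}\}$ and capped inverse weights $\min\{1,t_0/t\}$ with $0<t_0<1/2$. Part (c) covers $1/(t_0+t)$, the form of the weights in GTM [3]. The choice between these two ways of regularizing $1/t$ thus decides whether $\Theta(1/\alpha^2)$ or $\exp(\Theta(1/\alpha))$ users are needed in the worst case.

## 6 Related Work

CRH [2] and GTM [3] are standard truth discovery methods for continuous data. The one-round design and the utility notion studied here are due to Li et al. [1]. Sun et al. [4] give locally private mechanisms for sparse answers. We know of no earlier matching bounds for reproducing a reweighted aggregate on arbitrary data.

Smith, Thakurta and Upadhyay [5] asked whether locally private convex optimization needs interaction. Dagan and Feldman [6] proved that it does, with a lower bound of the form $\exp(\Omega(\alpha^{-0.19}))$ for linear models in high dimension. Edmonds, Nikolov and Ullman [7] approximately characterize non-interactive linear queries by a factorization norm. Polynomial approximation underlies the upper bounds in [8, 9].

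These works protect whole records. Their lower bounds do not directly apply here, because a randomizer that is $\epsilon$-private for each reading may be only $N\epsilon$-private for the record. Ghazi et al. [10] show that protecting attributes separately can make other problems much easier. Theorem 4.8 shows that an exponential cost of non-interactivity survives this relaxation, and it determines the error jointly in $S,N,\delta$.

Several of our tools have earlier sources. Averaging a divergence over a hidden parameter follows [12, 13]. The recursion in Lemma 4.7 is close in spirit to the analysis of guessing independent inputs in [11]. The hash bit is a form of Hadamard response [14]. Unbiased decoding of nonlinear functions from private releases, and its possibly exponential variance, is studied in [15]. The duality in Theorem 5.1 is the moment-matching method, as used in [6, 16]. Lemma 4.9 adapts the familiar square-root lower bound for locally private sums [18].

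## 7 Conclusions

For bounded data, positive Lipschitz weights and $N\ge3$, we determined up to constants how far the worst-case utility of one-round private truth discovery can be improved. With $\delta\le1/S$, error $O(1/\sqrt S)$ is achievable for the whole class exactly when $N=\Omega(S/\ln S)$.

We have not optimized the dependence on $\epsilon$. The upper bound may grow exponentially with $T$ when $L>1/16$. The unbounded logarithmic weights of CRH lie outside the class considered here.

## Appendix A: Proof of Lemma 4.3

For a smooth function $\phi$ on $[0,1]$,

$$\phi(y_n)=\tfrac12(\phi(0)+\phi(1))+\tfrac12\int_0^1\phi'(u)\operatorname{sgn}(y_n-u)\,du .$$

Thus $\mathcal L_n\phi=\phi(y_n)+\int\phi'\,d\mu_n$, where $\mu_n$ is a point mass $b_n/2$ at $u_n$ minus the measure $\frac12\operatorname{sgn}(y_n-u)\,du$. The random measures $\mu_n$ are independent, have mean zero, and have total variation at most $\gamma$. Expanding the product gives

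$$\mathcal L_1\cdots\mathcal L_NG_{Q'}=\sum_{A\subseteq\{1,\dots,N\}}\int\partial_AG_{Q'}(v_A,y_{A^c})\prod_{n\in A}\mu_n(dv_n),$$

where $\partial_A=\prod_{n\in A}\partial_n$. Distinct terms are orthogonal. The sum therefore has mean $G_{Q'}(y)$ and second moment at most

$$\sum_A\gamma^{2|A|}\|\partial_AG_{Q'}\|_\infty^2.\tag{5}$$

Put $\zeta=8/(2^jN)$. In local coordinates, $d$ is a sum of univariate functions whose derivatives are at most $\zeta$ in absolute value. For $|A|=r$ we get

$$\|\partial_AG_{Q'}\|_\infty\le\zeta^r\|h^{(r)}\|_\infty+2\zeta^{r-1}\|h^{(r-1)}\|_\infty,$$

where the second term occurs only if $\chi=x_n$ and $n\in A$. So (5) is at most

$$(2+8\gamma^2)\sum_r\binom Nr(\gamma\zeta)^{2r}\|h^{(r)}\|_\infty^2.$$

The pair $(\xi,b_0)$ is independent of the $\mu_n$, and $\mathbb E[b_0(-1)^{\xi\cdot Q'}]=\mathbf 1\{Q'=Q\}$. This proves unbiasedness. Finally, $b_0^2=\gamma^2$ and the $2^{jN}$ signs $(-1)^{\xi\cdot Q'}$ are orthonormal, which gives the second moment bound. ∎

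## Appendix B: Proof of Lemma 4.4

Fix $t$ and $\chi$, and let $I_s$ indicate that user $s$ is in batch $t$. Condition on all batch assignments and on the reports of earlier batches. Then $\hat z_{t-1}$ is fixed, and the estimates from batch $t$ are independent. After averaging over the assignments, their fluctuation contributes at most $\tau/\sqrt{q_t}$ to the expected absolute error of $\hat W_\chi$. Their bias contributes at most $\tau$.

The remaining error is at most

$$\frac1{Sq_t}\,\mathbb E\sup_z\Big|\sum_s(I_s-q_t)f(d(x^s,z))\chi(x^s)\Big|.\tag{6}$$

Let $\sigma_s$ be independent uniform signs. Symmetrization replaces $I_s-q_t$ by $\sigma_sI_s$ at the cost of a factor $2$. The contraction principle [20, Theorem 4.12] states that, for $L$-Lipschitz functions $\phi_s$ vanishing at zero and $v$ ranging over a bounded set,

$$\mathbb E\sup_v\Big|\sum_s\sigma_s\phi_s(v_s)\Big|\le2L\,\mathbb E\sup_v\Big|\sum_s\sigma_sv_s\Big|.$$

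Apply it within the batch to $\phi_s=(f-f(0))\chi(x^s)$. Expanding the squares in $d$ gives

$$\mathbb E\sup_z\Big|\sum_s\sigma_sI_sd(x^s,z)\Big|\le4\sqrt{Sq_t}.$$

Hence (6) is at most $2(F+8L)/\sqrt{Sq_t}$.

The true denominator is at least $1$ and the true ratios lie in $[-1,1]$. The error of each computed ratio is therefore at most the sum of the errors in its numerator and denominator. By Lemma 3.1,

$$\mathbb E\|\hat z_t-z_t\|\le8L\,\mathbb E\|\hat z_{t-1}-z_{t-1}\|+C\tau/\sqrt{q_t},$$

where $C$ depends only on $L$, and the first term is absent for $t=0$. The final error is at most $C\tau\sum_{i=0}^T(8\sqrt2L)^i$. This sum is bounded uniformly in $T$ when $L\le1/16$. ∎

## Appendix C: Proof of Lemma 4.9

Let all readings be independent and uniform on $\{\pm\ell\}$, with $\ell$ chosen below. Fix an object $n$, and condition on the seed and on all readings of other objects.

By privacy, the two possible report laws of each user have total variation at most $1-e^{-\epsilon}(1-\delta)\le1-q$, where $q=e^{-\epsilon}/2$. They thus share a component of mass $q$. We may generate the report by first declaring the user *erased* with probability $q$, in which case the report is independent of $x_n^s$.

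Reveal the erased set and the readings of all other users. The erased readings remain independent and uniform. There are at least $qS/2$ of them, except with probability at most $4/(qS)$. A sum of $k$ uniform signs has no atom larger than $1/\sqrt k$. Therefore

$$\Pr\Big\{|\hat z_n-z_{0,n}|\le\frac{a\ell}{\sqrt S}\Big\}\le(a\sqrt S+1)\sqrt{\frac2{qS}}+\frac4{qS}\le\frac14$$

for a small $a=a(\epsilon)\le1$ and large $S$. Applying Markov's inequality to the number of such objects gives $\|\hat z-z_0\|\ge a\ell/(2\sqrt S)$ with probability at least $1/2$.

Choose $\ell=\min\{1,a/(640L)\}$. All users are equally far from the origin, so $\Phi_D(0)=z_0$. By Lemma 3.1, $\Phi_D$ is $8L\ell$-Lipschitz. It follows that $\|z_t\|\le2\|z_0\|$ for all $t$, and hence $\|z_T-z_0\|\le16L\ell\|z_0\|$.

Since $\mathbb E\|z_0\|\le\ell/\sqrt S$, with probability at least $0.9$ we have $\|z_T-z_0\|\le a\ell/(4\sqrt S)$. The protocol therefore errs by at least $a\ell/(4\sqrt S)$ with probability at least $0.4$. The same holds for some fixed data set. ∎
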